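# Reading Couplings and Dissipation from a Single Snapshot of an Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Associative memories with asymmetric couplings can oscillate or behave chaotically, and they produce entropy while doing so. Their thermodynamics has been computed by treating configurations with equal pattern overlaps as equally likely. If this were exact, one configuration would reveal the present overlaps and nothing else. In this paper, we ask what it actually reveals. For continuously distributed patterns, we prove that one steady-state configuration of a large network determines the whole macroscopic trajectory, periodic or chaotic, and hence its entropy production. For binary patterns we find a sharp threshold. On generic limit cycles descending from a Hopf bifurcation, one configuration locally determines all couplings and the entropy production if the network stores at least seven patterns. With six or fewer, the entropy production can be changed without changing the configuration macroscopically.

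## Introduction

Entropy production measures irreversibility, and it is normally estimated from observations at different times (e.g., Aguilera, Ito and Kolchinsky, 2025). Some measurements, however, destroy the system and leave a single image.

Aguilera et al. (2025) developed a thermodynamic description of associative memories with $M$ patterns and an asymmetric pattern-coupling matrix. They assume that microstates with the same $M$ overlaps are equiprobable. Yet asynchronous neurons were last updated at different moments, so a configuration might retain a record of the motion. Can that record be read, and does it contain the couplings and the dissipation?

Earlier work treats either many configurations or equilibrium. Dettmer et al. (2016) inferred asymmetric Ising couplings from many independent steady-state samples, and obtained a necessary system size by counting parameters. Estimation from one sample has been studied for Gibbs measures (Chatterjee, 2007; Dagan et al., 2021). There mean-field models are a known obstruction: even the two parameters of the Curie–Weiss model cannot be jointly estimated (Ghosal and Mukherjee, 2020).

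In this work, we show that macroscopic motion removes this obstruction. For graded patterns, reconstruction is global and needs no assumption on the attractor. For binary patterns, a snapshot supplies $2^{M-1}$ numbers, while a point on a limit cycle has $M^2+M+1$ unknowns. Counting therefore requires $M\ge7$, and we prove that this is also sufficient, locally and generically, for cycles descending from a Hopf bifurcation.

## Asymmetric associative memories

Neuron $i\le N$ has a state $x_i=\pm1$ and a pattern vector $\xi_i\in\mathbb R^M$. The $\xi_i$ are independent with law $\nu$, whose average we write $\langle\cdot\rangle$. Patterns are *binary* if $\nu$ is uniform on $\{\pm1\}^M$, and *graded* if its support is compact with non-empty interior.

At unit rate, each $x_i$ is redrawn with mean $\tanh(\xi_i\cdot h^N)$, where
$$h^N=\Theta+Am^N,\qquad m^N=\frac1N\sum_i\xi_ix_i .$$
The inverse temperature is absorbed in $A$ and $\Theta$. The observer knows the patterns and sees one configuration $x$.

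With $g(h)=\langle\xi\tanh(\xi\cdot h)\rangle$, the mean-field dynamics is $\dot m=-m+g(h)$, where $h=\Theta+Am$. Thus
$$\dot h=v(h):=-h+\Theta+Ag(h).\tag{1}$$
A *trajectory* is a solution bounded on all of $\mathbb R$. It satisfies $m(t)=\int_0^\infty e^{-s}g(h(t-s))\,ds$, so $h$ determines $m$. It is *recurrent* if $h(-s_n)\to h(0)$ for some $s_n\to\infty$.

The entropy flux per neuron is $h\cdot(g(h)-m)$ (Aguilera et al., 2025). Its time average $\sigma$ is the entropy production rate per neuron.

## Snapshots as records of nonequilibrium dynamics

### Stochastic dynamics and the mean-field profile

We define the *profile* of a trajectory as
$$u(\xi)=\int_0^\infty e^{-s}\tanh\big(\xi\cdot h(-s)\big)\,ds.\tag{2}$$
For binary patterns, these are the classical sublattice magnetizations (Riedel et al., 1988; Coolen, 2001). A standard argument, in the manner of Kurtz (1970), shows that a snapshot measures them. Let $U_N=N^{-1}\sum_ix_i(0)\delta_{\xi_i}$.

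**Lemma 1.** *Let the network be in its steady state. For almost every pattern sequence, $(m^N,U_N)$ is tight. Every limit in law has the form $(m,u\nu)$, where $m$ is almost surely a recurrent trajectory with profile $u$.*

*Proof.* For continuous $f$, the process $Z=N^{-1}\sum_ix_if(\xi_i)$ has drift $-Z+N^{-1}\sum_if(\xi_i)\tanh(\xi_i\cdot h^N)$. Its martingale part has variance at most $4\|f\|_\infty^2/N$ per unit time. Integrating from $-\infty$, Doob's inequality and the uniform law of large numbers give
$$Z(t)=\int_0^\infty e^{-s}\big\langle f(\xi)\tanh(\xi\cdot h^N(t-s))\big\rangle\,ds+o(1)$$
in probability, locally uniformly in $t$. Taking $f=\xi$ shows that $m^N$ is tight and that its limits are trajectories. General $f$ identifies the limit of $U_N$. The limits are stationary, so Poincaré's theorem gives recurrence. ∎

### Reconstruction with graded patterns

**Theorem 1.** *Let the patterns be graded.*

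*(a) Let $h$ be a recurrent trajectory of one network and $\tilde h$ any trajectory of any network. If their profiles agree, then $h=\tilde h$.*

*(b) For every compact parameter set $K$, there are estimates $\hat m(\cdot),\hat h(\cdot)$, computed from one steady-state configuration, such that*
$$\sup_{|t|\le t_0}\big(|\hat m(t)-m^N(t)|+|\hat h(t)-h^N(t)|\big)\to0$$
*in probability, for every $(A,\Theta)\in K$ and every $t_0$.*

In particular, the entropy flux is estimated consistently on every bounded time window. The profile determines the map $m\mapsto\Theta+Am$ on the affine hull of the overlap trajectory, and so all of $(A,\Theta)$ if this hull is $\mathbb R^M$. It cannot determine more, since changing the map off the hull preserves the trajectory.

*Proof of (a).* Let $\pi=\int_0^\infty e^{-s}\delta_{h(-s)}\,ds$, and let $\check\pi$ be its reflection through the origin. The profile is analytic in $\xi$, so its values on the support of $\nu$ determine its Taylor series at zero. No odd Taylor coefficient of $\tanh$ vanishes, so we obtain all moments of the compactly supported measure $\pi-\check\pi$. Hence $u$ determines
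$$\rho=(\pi-\check\pi)^+ .$$
This step is familiar from approximation theory (cf. Cybenko, 1989). It remains to recover the motion from $\rho$.

A non-constant trajectory is a regular analytic curve, and $\pi$ is equivalent to arc length on its past. Two such curves that meet in uncountably many points share an arc. Every non-constant trajectory has one of three types:

1. $\rho=\pi$.
2. It has minimal period $T$ and $h(t+T/2)=-h(t)$. Then $\rho=(1+e^{-T/2})^{-1}\int_0^{T/2}e^{-s}\delta_{h(-s)}\,ds$, which has mass $\tanh(T/4)$.
3. It lies on a line through the origin.

Indeed, if $\pi$ and $\check\pi$ are not mutually singular, the orbit shares an arc with its reflection. At each point $p$ of this arc, both $v(p)$ and $v(-p)$ are tangent to it, and so is their sum $2\Theta$. If $\Theta\ne0$, the arc is straight, which gives type 3. If $\Theta=0$, then $-h$ is a solution on the same orbit, which gives type 2.

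*Constant $h$.* If $h\equiv p\neq0$, then $\tilde\pi$ has an atom at $p$, so $\tilde h\equiv p$. If $h\equiv0$, we need only exclude a trajectory of type 3 with symmetric $\tilde\pi$. Write $\tilde h=ye$, with $|e|=1$ and $y$ increasing, and let $\varphi(y)=e\cdot\tilde v(ye)$. The distribution function $P$ of $\tilde\pi$ satisfies $P(y(t))=e^t$ for $t\le0$, so $\varphi=P/P'$. Symmetry gives
$$1/P'(y)=\varphi(y)+\varphi(-y)=2e\cdot\tilde\Theta .$$
Thus $\varphi'=1$ on an interval, and everywhere by analyticity. This is impossible because $\varphi(y)+y$ is bounded.

*Non-constant $h$.* By recurrence $h$ lies on no line, so $\rho$ is non-zero and gives no mass to lines. Both trajectories therefore have type 1 or 2, and the mass of $\rho$ shows that their types agree.

In type 2, the mass gives $T$. The support is an arc with ends $\pm h(0)$. The speeds at the two ends are equal, so $h(0)$ is the end with the larger density. The masses of initial subarcs then give the time parametrization.

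In type 1, suppose that one trajectory is periodic. The past of the other is dense in the same closed curve. It is periodic too, since otherwise it would tend monotonically to a fixed point and leave an arc uncovered. The density of $\pi$ has exactly one jump, at $h(0)$. Its ratio is $e^T$, and its higher side is the recent past. Again, masses of subarcs give the parametrization.

Finally, suppose that neither trajectory is periodic. Both are injective. The past of $h$ has infinite length by recurrence, and hence so has that of $\tilde h$. Parametrize them by arc length as $\Gamma,\tilde\Gamma:[0,\infty)\to\mathbb R^M$. Every subarc of $\Gamma$ shares an arc with $\tilde\Gamma$. On it $\Gamma(a)=\tilde\Gamma(b\pm a)$, and this identity extends to wherever both sides are defined.

The minus sign requires $a\le b$ and $\tilde\Gamma(b)=\Gamma(0)$, which holds for at most one $b$. A sufficiently remote subarc therefore gives the plus sign. Then $b=0$, since otherwise one curve would have an initial arc missed by the other. The mass $1-e^{-s}$ of an initial arc gives the time $s$.

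In all cases the pasts agree, so $h=\tilde h$ by analyticity. ∎

*Proof of (b).* The triples $(A,\Theta,m(\cdot))$, with parameters in $K$ and $m$ a trajectory, form a compact set under locally uniform convergence. The profile is continuous on this set. Choose measurably a triple minimizing the bounded-Lipschitz distance between $u\nu$ and $U_N$.

Along any subsequence from Lemma 1, we may assume almost sure convergence, by Skorokhod's representation. Every limit point of the minimizers then has the profile of the limiting recurrent trajectory. By (a), it has the same $h$ and $m$. ∎

**Corollary 1.** *For graded patterns, a profile has the maximum-entropy form $\tanh(\xi\cdot\theta)$ if and only if its trajectory is a fixed point.*

This follows from (a), because $h\equiv\theta$ is a trajectory of the network $A=0$, $\Theta=\theta$. The equiprobability assumption therefore fails at every instant of every oscillating or chaotic trajectory. The time average $\sigma$ does not depend on that assumption.

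### Reconstruction with binary patterns

Now let the patterns be binary, with $M\ge2$. Since $u(-\xi)=-u(\xi)$, the profile lies in $\mathbb R^{2^{M-1}}$.

A *marked cycle* is a network together with a non-constant periodic trajectory for which $1$ is a simple Floquet multiplier. Marked cycles form an analytic manifold of dimension $M^2+M+1$, with local coordinates $A$, $\Theta$ and the phase.

A *Hopf point* is a fixed point of (1) whose Jacobian has simple eigenvalues $\pm i\omega\ne0$ and no others in $i\omega\mathbb Z$. A *Hopf family* is a connected component of the manifold of marked cycles that contains cycles shrinking to a Hopf point, with frequency tending to $\omega$. Its other cycles need not be small.

**Theorem 2.** *On every Hopf family, outside a proper analytic subset, the following hold.*

*(a) If $M\ge7$, the map from marked cycles to profiles is an immersion. Thus $A$, $\Theta$, the phase and $\sigma$ are locally analytic functions of the profile.*

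*(b) If $M\le6$, the map to $(u,\sigma)$ is a submersion. Thus $\sigma$ can be varied over an interval while the profile stays exactly fixed.*

We extend the cycles to complex parameters and compute the rank on solutions that contain no negative frequencies. There the question reduces to an interpolation problem, which we solve first.

#### Interpolation along a curve

Let $\mathcal F$ be the complex span of the functions $h\mapsto\tanh(\xi\cdot h)$, which has dimension $2^{M-1}$. Dot products are bilinear throughout. For an analytic curve $\gamma(z)=\sum_kc_kz^k$ with all $\cosh(\xi\cdot c_0)\neq0$, and for $F\in\mathcal F$, write
$$\nabla F(\gamma(z))=\sum_{j\ge0}f_jz^j .$$

**Lemma 2.** *For $(c_0,\dots,c_M)$ outside a proper analytic subset:*

*(a) if $M\ge7$, the map $F\mapsto(f_0,\dots,f_M,\,f_{M+1}\cdot c_1)$ is onto;*

*(b) if $M\le6$, the map $F\mapsto(f_0,\dots,f_{M-1})$ is injective.*

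*Proof.* Adding $d$ to $c_{M+1}$ adds $d\cdot f_1$ to $f_{M+1}\cdot c_1$, so both ranks depend only on $c_0,\dots,c_M$. By analyticity, one successful curve suffices. For $M=2$, $f_0$ already determines $F$, so assume $M\ge3$.

Both properties are unaffected by changing coordinates or adding constants to the functions. Full rank is also an open condition, so we may replace $\mathcal F$ by a limit of such transforms. Degenerations of this kind are standard in dimension counts (cf. Draisma, 2008).

*Reduction to polynomials.* Put $e=(1,1,1,0,\dots,0)$. For $\xi\cdot e>0$, as $R\to\infty$,
$$\tfrac12\exp(2R\,\xi\cdot e)\big[1-\tanh(\xi\cdot(Re+q))\big]\to\exp(-2\xi\cdot q).$$
In the coordinates $X_a=\exp(4q_a)-1$, the limit is $\Pi\prod_{a\in S}(1+X_a)$, where $S=\{a:\xi^a=-1\}$ and $\Pi=\prod_a(1+X_a)^{-1/2}$. Here $S$ ranges over the sets containing at most one of $1,2,3$.

Modulo constants, a basis of the span consists of the functions $\Pi\prod_{a\in S}X_a$ with $S\neq\emptyset$, together with $\Pi(1+\frac12\sum_aX_a)-1$. The last function has no constant or linear term, and contains $X_M^2/8$. Scale $X_M$ by $\epsilon$ and the other variables by $\epsilon^2$, normalize, and let $\epsilon\to0$. Modulo constants, the limit space consists of
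$$F=G_0(y)+X_1G_1(y)+X_2G_2(y)+X_3G_3(y)+\chi X_M^2.\tag{3}$$
Here $y=(X_4,\dots,X_M)$ has $n=M-3$ components, and the $G_k$ are multilinear, meaning of degree at most one in each variable. Below, functions and their derivatives are evaluated along the chosen curve.

*Part (a).* For $n\ge4$, put $a=2n+2$ and $d=n-2$. We claim that there is a curve $y(z)$ through $0$, with $y_n=z$, along which
$$G \bmod z^a\quad\text{and}\quad\partial_bG\bmod z^d\quad(b\ne n)\tag{4}$$
can be prescribed arbitrarily by a multilinear $G$.

For $n=4$, take $1/y_b=1/z+z^b$ for $b=1,2,3$. There are $16$ conditions and $16$ coefficients, so suppose that the data (4) vanish. By the chain rule, $\partial_4G=O(z^2)$ as well. Hence $G$ has no constant or linear part, and its quadratic part has zero gradient at $y'(0)=(1,1,1,1)$. Such quadratics are spanned by $(y_1-y_2)(y_3-y_4)$ and $(y_1-y_3)(y_2-y_4)$.

After division by $y_1y_2y_3y_4$, the quartic monomial, the four cubic monomials and these two quadratics become
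$$1,\quad z^{-1},\quad z^{-1}+z,\quad z^{-1}+z^2,\quad z^{-1}+z^3,\quad z^4-z^5,\quad z^3-z^5 .$$
No non-trivial combination is $O(z^6)$, so $G=O(z^{10})$ forces $G=0$.

To pass from $n$ to $n+1$, add a variable $y_0=z^d$ and write $G=P+y_0Q$. First choose $Q$ to prescribe $\partial_0G=Q$ modulo $z^{d+1}$. Next choose $P$ to prescribe the old data (4). Finally add to $Q$ a polynomial that is $O(z^{a-d})$, which disturbs neither choice. By induction, its coefficients of $z^{a-d}$ and $z^{a-d+1}$ are free, as are its derivatives $\partial_b$ at $0$ for $b\neq n$. These supply two more coefficients of $G$ and one more of each $\partial_bG$, proving the claim.

Now take $\chi=0$ and $X_k=z^{kd}$ for $k=1,2,3$. The values of the four polynomials prescribe $F$ and $\partial_{X_k}F=G_k$ modulo $z^a$. Independently, their derivatives, chosen in the order $k=0,\dots,3$, prescribe
$$\partial_bF=\sum_{k=0}^3z^{kd}\,\partial_bG_k\ \bmod z^{4d}\qquad(b\ne n).$$
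Since $y_n=z$, the remaining derivative is controlled by $dF/dz$ through the chain rule. This proves (a) provided that $a\ge M+3$ and $4d\ge M+1$. Each inequality is equivalent to $M\ge7$.

*Part (b).* Suppose that (3) satisfies $F(0)=0$ and $\nabla F=O(z^M)$.

For $M\le5$, take $X_M=z$, take $y_1=z^2$ if $M=5$, and set the other coordinates to zero. If $M=3$, then $F=0$ directly. Otherwise the multilinear monomials in $y$ have distinct orders below $M$, so $G_1=G_2=G_3=0$. The derivatives in $y$ then give $G_0=0$ and $\chi=0$.

For $M=6$, take $X_k=z^{k+1}$, $y_3=z$, and $1/y_b=1/z+1+z^b$ for $b=1,2$. Then $G_k=O(z^6)$ for $k\ge1$. Consequently $G=G_0+\chi y_3^2$ satisfies $G=O(z^7)$ and $\nabla G=O(z^2)$. The second condition makes $G$ a combination of $y_1y_2y_3$ and $(y_1-y_3)(y_2-y_3)$. These have orders $3$ and $4$, so $G=0$.

It follows that $\sum_{k\ge1}z^{k+1}\nabla G_k=O(z^6)$, so $\nabla G_1(0)=0$. Then $G_1/(y_1y_2y_3)$ is a combination of $1,1/y_1,1/y_2,1/y_3$ that is $O(z^3)$, which forces $G_1=0$. The same argument gives $G_2=0$ and then $G_3=0$. ∎

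#### Proof of Theorem 2

*Step 1: complex cycles.* A *datum* consists of $c_0\in\mathbb C^M$, a number $\lambda\neq0$, an invertible $M\times M$ matrix $V$, and a square matrix $B$ of size $M-2$. We require that:

- all $\cosh(\xi\cdot c_0)$ are non-zero and $H=Dg(c_0)$ is invertible;
- for every $k\in\mathbb Z$, the number $1+k\lambda$ is neither zero nor an eigenvalue of $B$.

The data form an open set $\mathcal B$. It is connected, because only countably many proper analytic subsets have been removed. Let $c,\tilde c$ be the first two columns of $V$, and let $w,\tilde w$ be the first two rows of $V^{-1}$. Set
$$A=V\operatorname{diag}(1+\lambda+\alpha,\;1-\lambda+\tilde\alpha,\;B)\,V^{-1}H^{-1},\qquad\Theta=c_0-Ag(c_0).$$
With $\zeta=e^{\lambda t}$, Eq. (1) becomes
$$(1+\lambda\zeta\partial_\zeta)h=\Theta+Ag(h).\tag{5}$$
We solve it in absolutely summable series $h=\sum_{k\in\mathbb Z}[h]_k\zeta^k$ by the usual Lyapunov–Schmidt reduction (Golubitsky and Schaeffer, 1985, Ch. VIII).

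At $h=c_0$ and $\alpha=\tilde\alpha=0$, the linearization has kernel spanned by $c\zeta$ and $\tilde c\zeta^{-1}$. Fix $r=w\cdot[h]_1$ and $\tilde r=\tilde w\cdot[h]_{-1}$. The holomorphic implicit function theorem solves all but two components of (5). By invariance under rotations of $\zeta$, these two read
$$r\,(\alpha+O(r\tilde r))=0,\qquad\tilde r\,(\tilde\alpha+O(r\tilde r))=0 .$$
Solving the brackets for $\alpha,\tilde\alpha$ gives a holomorphic family of solutions on a connected neighbourhood $\mathcal N$ of $\mathcal B\times\{r=\tilde r=0\}$.

Regard the profile as the functional $u[F]=\int_0^\infty e^{-s}F(h(-s))\,ds$ on $\mathcal F$. The profile and $\sigma$ extend holomorphically to $\mathcal N$ by
$$u[F]=\sum_k\frac{[F(h)]_k}{1+k\lambda},\qquad\sigma=\sum_k\frac{k\lambda\,[h]_{-k}\cdot[g(h)]_k}{1+k\lambda}.\tag{6}$$

Real solutions correspond to imaginary $\lambda$, $\tilde c=\bar c$ and $\tilde r=\bar r$, with the other data real. By uniqueness in the reduction, they include all the small cycles in the definition of a Hopf family. A non-zero holomorphic function on $\mathcal N$ cannot vanish on an open piece of this real form.

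It therefore suffices to attain the required rank at one point of $\mathcal N$. That rank is then attained on small real cycles of every Hopf family, and by analyticity outside a proper analytic subset of the family.

*Step 2: choice of a datum.* At $\tilde r=0$ we have $\alpha=\tilde\alpha=0$. Rotation invariance gives $h=\gamma(r\zeta)$, where $\gamma(z)=\sum_{k\ge0}c_kz^k$ and $c_1=c$. Writing $g(\gamma(z))=\sum_kg_kz^k$, the coefficients are determined recursively by
$$Ag_k=(1+k\lambda)c_k\qquad(k\ge1).\tag{7}$$
We choose a datum such that:

- (i) $g_1,\dots,g_M$ is a basis, in which $H\tilde c$ has last coordinate $\eta\ne0$;
- (ii) $\gamma$ satisfies the conclusion of Lemma 2;
- (iii) $\tilde c\cdot Hc\ne0$.

Each condition fails on an analytic subset of the connected set $\mathcal B$, so it suffices to satisfy them separately. For (iii) this is immediate.

For (i), take a real $c$ for which the numbers $|\xi\cdot c|$ are non-zero and distinct over antipodal pairs. The corresponding functions $\tanh(z\,\xi\cdot c)$ and the constant $1$ are linearly independent, so the curve $g(zc)$ lies in no affine hyperplane. By the Wronskian criterion, there is $c_0\in\mathbb Rc$ at which the Taylor coefficients $n_1,\dots,n_M$ of $g(c_0+zc)$ form a basis.

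Take $\lambda=i$, and let $HA$ be diagonal in this basis with entries $1+\lambda,0,\dots,0,1-\lambda$. Then (7) gives $c_k=0$ for $1<k<M$, and
$$g_k=n_k\quad(k<M),\qquad g_M=\frac{1+M\lambda}{(M+1)\lambda}\,n_M .$$
Since we may take $H\tilde c=n_M$, condition (i) holds.

For (ii), start from a datum satisfying (i) with $A$ invertible, so that $c_1,\dots,c_M$ is also a basis. For nearby $(c_0,\dots,c_M,\lambda)$, the first $M$ equations (7) define a matrix $A$. It comes from a nearby datum exactly when
$$\det\big(AH-(1-\lambda)I\big)=0.\tag{8}$$
For fixed $c_0,\dots,c_M$, this determinant is a polynomial in $\lambda$, and it is non-zero at $\lambda=1$. Its root therefore persists under every small change of $c_0,\dots,c_M$. Thus an open set of these coefficients occurs, and Lemma 2 applies.

*Step 3: variations.* Near the chosen datum, the hypersurface (8) says that a simple eigenvalue of $AH$ equals $1-\lambda$. Varying only $c_M$ in (7) gives $\delta A\,g_k=0$ for $1\le k<M$, and $\delta A\,g_M=(1+M\lambda-AH)\delta c_M$. The eigenvalue changes by
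$$\tilde w\cdot\delta A\,H\tilde c=\eta(M+1)\lambda\;\tilde w\cdot\delta c_M .$$
Hence the hypersurface is smooth, and its tangent space expresses $\tilde w\cdot\delta c_M$ linearly in $\delta c_0,\dots,\delta c_{M-1},\delta\lambda$. It lifts locally to $\mathcal B$, because the eigenvalues $1\pm\lambda$ are simple.

Let $W$ be the space of tuples $(d_0,\dots,d_M,\kappa,\mu)$, with $d_k\in\mathbb C^M$, $\kappa,\mu\in\mathbb C$ and $\tilde w\cdot d_M=0$. Its dimension is $M^2+M+1$. At $\tilde r=0$ and small $r\ne0$, assign to each tuple the variation
$$\delta c_k=r^{-k}d_k\quad(0\le k\le M),\qquad\delta\lambda=\mu/r,\qquad\delta\tilde r=\kappa,$$
adding to $\delta c_M$ the multiple of $\tilde c$ required for tangency. This correction is $O(r^{1-M})$. By Cauchy's estimates, the terms of $\gamma(r\zeta)$ beyond order $M$ vary by $O(r)$. Thus
$$\delta h=\kappa\tilde c\,\zeta^{-1}+\sum_{k=0}^Md_k\zeta^k+O(r).$$
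Differentiating (6), and using $k[F(h)]_k=[\nabla F(h)\cdot\zeta\partial_\zeta h]_k$, we obtain
$$\delta u[F]=\sum_{j\ge0}r^jf_j\cdot\big(Y(j)+O(r)\big),\tag{9}$$
where
$$Y(j)=\frac{\kappa\tilde c}{1+(j-1)\lambda}+\sum_{k=0}^M\frac{d_k}{1+(j+k)\lambda}-\frac{\mu c}{(1+(j+1)\lambda)^2}.$$
The errors do not depend on $F$, and are uniform in $j$ and on the unit ball of $W$.

*Step 4: the case $M\ge7$.* Suppose that, along a sequence $r\to0$, unit vectors of $W$ give $\delta u=0$. Pass to a limiting unit vector, with associated function $Y$.

For $j\le M$, Lemma 2(a) supplies $F$ with $f_0=\dots=f_{j-1}=0$ and $f_j$ arbitrary. Dividing (9) by $r^j$ gives $Y(j)=0$. Similarly, $f\cdot Y(M+1)=0$ for some $f$ with $f\cdot c\ne0$.

A non-zero rational function that vanishes at infinity has fewer finite zeros than poles, counted with multiplicity. We use this three times.

- The function $\tilde w\cdot Y$ has at most $M+1$ poles, because $\tilde w\cdot d_M=\tilde w\cdot c=0$. It has $M+1$ zeros, so it vanishes and $\kappa=0$.
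- Every component of $Y$ transverse to $c$ now has at most $M+1$ poles, so it vanishes too.
- Thus $Y$ is a scalar function times $c$. That function has at most $M+2$ poles and vanishes at $0,\dots,M+1$, so it is zero.

By uniqueness of partial fractions the limiting vector is zero, a contradiction. The rank of $\delta u$ is therefore at least $M^2+M+1$ for small $r\neq0$, proving (a).

*Step 5: the case $M\le6$.* We first show that variations with $\kappa=\mu=0$ and $d_M=0$ make $\delta u$ onto. Otherwise, along a sequence $r\to0$, there are non-zero $F$ annihilated by all of them. By Lemma 2(b), we can normalize so that $\max_{j<M}|r^jf_j|=1$. Then $\|F\|=O(r^{1-M})$, so the terms $j\ge M$ of (9) sum to $O(r)$.

A limit $(\phi_j)$ of $(r^jf_j)_{j<M}$ is non-zero and satisfies
$$\sum_{j<M}\frac{\phi_j}{1+(j+k)\lambda}=0\qquad(0\le k<M).$$
This contradicts the invertibility of a Cauchy matrix.

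These variations keep $\tilde r=0$, where $\sigma=0$. On the other hand, (6) gives
$$\sigma=-\frac{2\lambda^2}{1-\lambda^2}\,(\tilde c\cdot Hc)\,r\tilde r+O\big((r\tilde r)^2\big).$$
By (iii), $\partial\sigma/\partial\tilde r\ne0$ for small $r\ne0$. Hence $(\delta u,\delta\sigma)$ is onto, proving (b). ∎

### Estimation in finite networks

For binary patterns, let $u^N(\xi)$ be the average of $\pm x_i$ over the neurons with $\xi_i=\pm\xi$.

**Corollary 2.** *Let $M\ge7$, and fix a non-exceptional marked cycle of a Hopf family that is hyperbolic and attracting. There are neighbourhoods $K$ of its parameters and $O$ of its profile, and a map $\Psi$, with the following property. Start any network in $K$ with overlaps converging to a point in the basin of the continued cycle, and observe it once, at a time $\ln N\ll t_N\ll N$. On the event $u^N\in O$,*
$$\Psi(u^N)=(A,\Theta,\sigma)+O_P(N^{-1/2}).$$

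*Proof.* Theorem 2 gives a Lipschitz local left inverse $\Psi$. Since $m=\langle\xi u\rangle$, nearby parameters and a nearby profile force a nearby phase. It therefore suffices to show that $u^N$ lies within $O_P(N^{-1/2})$ of the curve $\mathcal C$ of profiles of the cycle.

This curve is a hyperbolic attracting cycle of $\dot u=-u+\tanh(\xi\cdot h)$, since the additional Floquet exponents equal $-1$. For large $t_0$, let $L(u)=\int_0^{t_0}\operatorname{dist}(u(t),\mathcal C)^2dt$, where $u(t)$ is the solution starting at $u$. On a neighbourhood $\{L\le L_0\}$, this function is smooth, comparable to the squared distance, and satisfies $\dot L\le-2bL$ for some $b>0$.

The chain $u^N$ makes jumps of size $O(1/N)$ at rate at most $N$. Its drift error is $O(\varepsilon_N)$, where $\varepsilon_N=O_P(N^{-1/2})$ is the error in the pattern frequencies. Its generator applied to $L$ is thus at most $-bL+C\delta_N$, where $\delta_N=\varepsilon_N^2+1/N$.

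For any $\epsilon>0$, finite-time convergence to the mean-field flow gives $L<\epsilon$ after a fixed time, with probability tending to one. By optional stopping, the probability of a later exit before $t_N$ is at most $(\epsilon+Ct_N\delta_N)/L_0$. On the event of no exit, Grönwall's inequality bounds the expectation of $L$ at time $t_N$ by $O(e^{-bt_N}+\delta_N)$. ∎

#### Example: sequence encoding

Let $\Theta=0$, and let $A$ be normal, with a simple non-real pair of eigenvalues having the largest real part. If this real part is positive, raising the gain produces a Hopf point at the origin. The cubic normal-form coefficient is $-(1+i\omega)\langle|\xi\cdot c|^4\rangle$, where $c$ is the unit eigenvector. Its real part is negative, so the emerging cycles are hyperbolic and attracting.

The eight-pattern sequence matrix of Aguilera et al. (2025) is of this kind, with leading eigenvalues $(3\pm i)/(2\sqrt2)$. For generic perturbations of it just beyond onset, the $128$ entries of one profile locally determine all $72$ parameters, the phase and the dissipation.

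#### Example: chaotic system

The chaotic example of the same paper has four binary patterns, so its profile has only $8$ entries for $20$ parameters. Adding an arbitrarily small, known, uniform jitter to the pattern entries makes them graded. Theorem 1 then applies to the resulting steady state, whether or not it remains chaotic. Whenever the overlap trajectory lies in no affine hyperplane, one profile determines all $20$ parameters.

## Discussion

At a fixed point, the profile of an associative memory is described by $M$ numbers. Once the overlaps move, asynchronous updating writes their history into the neurons. The information that the equiprobability assumption discards is enough to recover the dissipation: always for graded patterns, and from seven patterns onwards for generic binary cycles of Hopf families.

The results have limits. The patterns must be known, and time is measured in units of the update time. Theorem 1 gives consistency without a rate. Theorem 2 is local, so it does not exclude a distant network with the same profile, and its negative part concerns the limiting profile rather than finite-size fluctuations. Global uniqueness and chaotic attractors remain open for binary patterns, as does reconstruction near the storage capacity studied by Aguilera and De Martino (2026).
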